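# A SHORT PROOF OF THE TIME BOUND FOR MONOTONE PARAMETRIC MAXIMUM FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $n$ vertices and $m$ arcs in which the source capacities are nondecreasing functions of a parameter, the sink capacities are nonincreasing, and all other capacities are constant. Gallo, Grigoriadis and Tarjan proved that maximum flows and nested minimum cuts for $O(n)$ increasing parameter values, given on-line, can be found in $O(nm\log(n^2/m))$ time. We give a short, complete proof of this bound. It uses a variant of the preflow algorithm whose flow and labels need no repair when the parameter grows. Apart from elementary facts about flows and cuts, we assume only the dynamic tree data structure. For affine capacities we deduce the same bound for finding all breakpoints, using the on-line algorithm as a black box.

**Keywords:** Amortized analysis, dynamic trees, maximum flow, minimum cut, parametric networks.

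## 1. Introduction

Many optimization problems reduce to a family of maximum flow problems on one network whose capacities depend on a real parameter. The family is *monotone* if raising the parameter can only raise capacities out of the source, can only lower capacities into the sink, and changes nothing else. The main theorem of Gallo, Grigoriadis and Tarjan [7, Theorem 2.7 with Lemma 2.4] says that $O(n)$ members of such a family, presented on-line in increasing order, can be solved in $O(nm\log(n^2/m))$ total time. For affine capacities they also find all breakpoints of the minimum cut capacity within this bound.

Their proof extends the analysis by Goldberg and Tarjan [8] of the first-in first-out preflow algorithm with dynamic trees, and the extension of the dynamic tree part is only summarized. Later, Gusfield and Tardos [9] used the highest-label rule to improve the dependence on the number of parameter values. Hochbaum [10] solved the parametric problem with pseudoflows, and Hochbaum and Orlin [11] simplified and accelerated the pseudoflow algorithm. Beines et al. [1] gave a simpler breakpoint algorithm, with the weaker bound $O(n^2m)$. The near-linear-time maximum flow algorithm of Wice [15] is randomized and assumes bounded integer capacities, so it does not give the theorem for real data.

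We prove the theorem from the beginning, with two simplifications. First, we replace the source and sink arcs by a *quota* at each vertex that depends on its label. Raising the parameter only lowers quotas, so the computation resumes with the same flow and labels. Second, we count the nonsaturating pushes by two short observations. A push out of a large tree freezes that tree until the next relabeling, and a push out of a small tree lowers a potential that is never more than $2n$.

The framework is borrowed. Labels, pushes, current arcs, and dynamic trees of size about $n^2/m$ come from [8], as does the idea that large trees are few. The highest-label rule and the division of its run into phases are standard [2, 3, 8]. Folding the terminal arcs into the vertices is in the spirit of pseudoflows [10], and the use of an unoccupied label is the gap argument [4].

Three sections follow. Section 2 proves the on-line theorem, and Section 3 derives the breakpoint theorem from it. Section 4 compares the proofs with the original ones.

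## 2. Parametric maximum flows and the quota algorithm

We first fix terminology and define quotas. We then state the algorithm, prove it correct, and count its steps.

### 2.1. Terminology

A *network* is a directed graph $G=(V,E)$ with $n$ vertices, $m$ arcs, a source $s$, a sink $t$, and nonnegative real capacities $c(v,w)$, taken to be zero outside $E$. As in [7], we assume $n=O(m)$. A *flow* is an antisymmetric function $f\le c$ on vertex pairs with zero net inflow at every vertex of $U=V-\{s,t\}$. A pair $(v,w)$ is *residual* if $f(v,w)<c(v,w)$ and *saturated* otherwise. Its *residual capacity* is $c(v,w)-f(v,w)$. A function applied to sets denotes the sum of its values.

A flow that saturates every pair leaving the source side of a cut is maximum. Given any maximum flow, the vertices with no residual path to $t$ form the largest source side of a minimum cut, which contains all the others [6].

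In a *monotone parametric network* the capacities $c_\lambda$ depend on a real parameter $\lambda$ as follows:

i. $a_\lambda(v)=c_\lambda(s,v)$ is nondecreasing in $\lambda$ for $v\in U$.

ii. $b_\lambda(v)=c_\lambda(v,t)$ is nonincreasing in $\lambda$ for $v\in U$.

iii. $c_\lambda(v,w)=c(v,w)$ is independent of $\lambda$ when $v\ne s$ and $w\ne t$.

An arithmetic operation, a comparison, or the evaluation of a capacity takes constant time. We write $\log x$ for $\max\{1,\log_2x\}$.

Put $p_\lambda=a_\lambda-b_\lambda$. For $X\subseteq U$, the cut with source side $X\cup\{s\}$ has capacity $c_\lambda(s,t)+a_\lambda(U)+g_\lambda(X)$, where

$$g_\lambda(X)=c(X,U-X)-p_\lambda(X). \tag{2.1}$$

Let $X(\lambda)$ be the largest minimizer of $g_\lambda$. These sets are nested, by the usual lattice argument [14].

**Lemma 2.1.** If $\lambda\le\mu$, then $X(\lambda)\subseteq X(\mu)$.

*Proof.* Let $X=X(\lambda)$ and $Y=X(\mu)$. The first term of (2.1) is submodular, and $p_\lambda(X-Y)\le p_\mu(X-Y)$. Therefore
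$$g_\lambda(X\cap Y)+g_\mu(X\cup Y)\le g_\lambda(X)+g_\mu(Y).$$
Since $g_\lambda(X\cap Y)\ge g_\lambda(X)$, the set $X\cup Y$ minimizes $g_\mu$, and so it equals $Y$. □

We use the following result of Sleator and Tarjan [12, 13], in the version with tree sizes described in [8].

> **Dynamic trees.** Consider a forest of rooted trees, initially single vertices, whose arcs point toward the roots and carry real values. If no tree ever has more than $K$ vertices, any sequence of $z$ of the following operations takes $O(z\log K)$ time:
>
> - find the root or the size of the tree containing a given vertex;
> - read the value of an arc;
> - find an arc of least value on the path from a vertex to its root, or add a number to all values on that path;
> - *link* a root to a vertex of another tree by an arc of given value;
> - *unlink* (delete) an arc.

### 2.2. Labels and quotas

The algorithm works inside $U$. In its description an *arc* is a pair $(v,w)$ of vertices of $U$ such that $(v,w)$ or $(w,v)$ is in $E$, so there are at most $2m$ arcs. We maintain an antisymmetric function $f\le c$ on the arcs and an integer *label* $d(v)\ge0$ for each $v\in U$. Let $y(v)=\sum_{u\in U}f(u,v)$ be the net inflow at $v$. We omit the subscript $\lambda$ for the current parameter value.

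The source and sink can balance the inflow at $v$ whenever $-a(v)\le y(v)\le b(v)$. If $y(v)=b(v)-a(v)$, they can do so with $(s,v)$ and $(v,t)$ both saturated. These three values define the *quota* of $v$ at label $j$:

$$q(v,j)=\begin{cases}-a(v)&\text{if } j=0,\\ b(v)-a(v)&\text{if } 1\le j\le n,\\ b(v)&\text{if } j>n.\end{cases}$$

The quota is nondecreasing in $j$ and nonincreasing in $\lambda$. We shall maintain two conditions:

$$d(v)\le d(w)+1\quad\text{for every residual arc }(v,w), \tag{2.2}$$

$$y(v)\ge q(v,d(v))\quad\text{for every }v\in U. \tag{2.3}$$

The *excess* of $v$ is its surplus over its next quota, $e(v)=y(v)-q(v,d(v)+1)$. The vertex is *active* if $e(v)>0$. An arc $(v,w)$ is *admissible* if it is residual and $d(v)>d(w)$. By (2.2), an admissible arc has $d(v)=d(w)+1$.

### 2.3. The quota algorithm

Fix an integer $k\ge2$. Besides $f$ and $d$, the algorithm keeps a forest of rooted trees on $U$. We write $T_v$ for the tree containing $v$. A tree is *small* if it has at most $k$ vertices and *large* otherwise.

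Initially $f=0$, $d=0$, and the forest has no arcs. Values $\lambda_1\le\dots\le\lambda_l$ arrive on-line. Each is handled by one *stage*, consisting of two steps.

*Step 1.* Set $\lambda=\lambda_i$. While there is an active vertex, choose an active vertex $v$ of highest label and perform whichever of these two *moves* applies.

> *Relabel* (no admissible arc leaves $v$). Unlink all tree arcs entering $v$, and add one to $d(v)$.
>
> *Push* (some arc $(v,w)$ is admissible). Let $P$ consist of $(v,w)$ followed by the tree path from $w$ to its root $r$. Send along $P$ the smaller of $e(v)$ and the least residual capacity on $P$. If this saturates an arc of $P$, call the push *saturating* and unlink all saturated tree arcs. Otherwise, if $T_v$ and $T_w$ are both small, link $v$ to $w$.

*Step 2.* Unlink all tree arcs. Output $f$, extended antisymmetrically by $f(s,t)=c(s,t)$ and

$$f(s,v)=\min\{a(v),\,b(v)-y(v)\},\qquad f(v,t)=\min\{a(v)+y(v),\,b(v)\}. \tag{2.4}$$

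Also output the set of vertices of $U$ that have no residual path to $t$.

**Lemma 2.2.** Conditions (2.2) and (2.3) hold before and after every move. At these times every tree arc is admissible, every active vertex is a root, and every tree has at most $2k$ vertices.

*Proof.* All of this holds initially. Raising $\lambda$ only lowers quotas, and it happens when every vertex is a root.

When $v$ is relabeled, each residual arc $(v,w)$ has $d(v)\le d(w)$, so (2.2) survives. Condition (2.3) survives because $v$ is active. The vertex $v$ is a root and its entering tree arcs are removed, so the remaining tree arcs stay admissible.

In a push, $d(r)\le d(w)<d(v)$, so $v$ and $r$ are roots of different trees. Any new residual arc is the reverse of an admissible arc and satisfies (2.2). The inflow rises at $r$, falls by at most $e(v)$ at $v$, and is unchanged elsewhere, so (2.3) survives. Saturated tree arcs are removed. A link joins two small trees by an admissible arc, and occurs only when $e(v)$ has become zero. □

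**Lemma 2.3.** No label exceeds $2n$. Step 2 of stage $i$ outputs a maximum flow for $\lambda_i$ and the set $X(\lambda_i)$.

*Proof.* Since $|U|<n$, any $n$ consecutive integers include a number $j$ that is not a label. For such a $j$, let $X=\{u\in U: d(u)>j\}$. By (2.2), all arcs from $X$ to $U-X$ are saturated.

Suppose that an active vertex $v$ has label $2n$, and choose $j$ with $n\le j<2n$. By (2.3), $y(u)\ge b(u)\ge0$ for every $u\in X$. Also $v\in X$ and $y(v)>b(v)$. This contradicts $y(X)=-c(X,U-X)\le0$. Hence no vertex is relabeled beyond $2n$.

In Step 2 no vertex is active, so
$$-a(v)\le q(v,d(v))\le y(v)\le q(v,d(v)+1)\le b(v).$$
The values in (2.4) are therefore nonnegative. They respect the capacities and satisfy $f(s,v)+y(v)=f(v,t)$, so the output is a flow.

Now choose $j$ with $1\le j\le n$. For $v\in X$ we have $y(v)\ge b(v)-a(v)$, so $(v,t)$ is saturated. For $v\in U-X$ we have $d(v)+1\le n$ and hence $y(v)\le b(v)-a(v)$, so $(s,v)$ is saturated. Thus every pair leaving $X\cup\{s\}$ is saturated. The flow is maximum, and the output set is $X(\lambda_i)$ by Section 2.1. □

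### 2.4. Analysis of the quota algorithm

A nonsaturating push leaves its starting vertex $v$ inactive. We call such a push *small* or *large* according to the size of $T_v$ before the push. All counts below are totals over the $l$ stages.

**Lemma 2.4.** An inadmissible arc $(v,w)$ stays inadmissible until $v$ is relabeled. Step 1 performs at most $2n^2$ relabelings, $4nm$ saturating pushes, and $4nm$ unlinkings.

*Proof.* Labels never decrease, so once $d(v)\le d(w)$, this remains true until $v$ is relabeled. A saturated arc $(v,w)$ becomes residual only by a push through $(w,v)$, at which time $d(v)<d(w)$. This proves the first claim.

By Lemma 2.3, each vertex is relabeled at most $2n$ times. No admissible arc leaves a vertex of label zero, so each arc ceases to be admissible at most $2n$ times. Every saturating push causes such an event, and every arc unlinked in Step 1 undergoes one. □

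**Lemma 2.5.** There are at most $(2n^2+l)\,n/k$ large pushes.

*Proof.* A *phase* is a maximal run of consecutive pushes within one stage. There are at most $2n^2+l$ phases. Within a phase the highest active label never rises, since each push ends at a lower label than it starts.

A large push from $v$ leaves $v$ as the inactive root of a large tree. Every later push in the phase ends at a root of label less than $d(v)$. So no such push ends at $v$, and consequently none starts at $v$. A push alters only the trees rooted at its two ends, so $T_v$ is unchanged for the rest of the phase.

The large pushes of a phase thus correspond to distinct large trees present at its end. There are at most $n/k$ such trees. □

**Lemma 2.6.** There are $O(nm+ln+n^3/k)$ moves.

*Proof.* Lemmas 2.4 and 2.5 cover all moves except small pushes. For these, let
$$\Phi=(\text{number of trees})+(\text{number of small trees with an active root}).$$
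Then $0\le\Phi\le2n$.

A small push lowers $\Phi$ by at least one. It removes $T_v$ from the second count. If $T_w$ is large, nothing else in $\Phi$ changes. If $T_w$ is small, a link occurs, and the loss of one tree offsets the possible activation of $r$.

Any other move raises $\Phi$ by at most one plus the number of arcs it unlinks. Indeed, the roots created by unlinking are inactive, so only one tree can enter the second count: the tree rooted at $v$ in a relabeling, or at $r$ in a push.

Summing over the stages, the number of small pushes is at most $2ln$, plus the number of other moves, plus the number of unlinkings in Step 1. □

**Theorem 2.7.** In a monotone parametric network, let $\lambda_1\le\dots\le\lambda_l$ be given on-line. For any integer $k\ge2$, the quota algorithm computes a maximum flow for each $\lambda_i$, together with the minimum cuts given by $X(\lambda_1)\subseteq\dots\subseteq X(\lambda_l)$, in total time

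$$O\big((nm+ln+n^3/k)\log k+lm\big). \tag{2.5}$$

For $l=O(n)$ and $k=\max\{2,\lceil n^2/m\rceil\}$, this is $O(nm\log(n^2/m))$.

*Proof.* Lemmas 2.1 and 2.3 give correctness. It remains to implement the moves.

Store the forest as dynamic trees, with residual capacities as values. When an arc is unlinked, read its value and update $f$ on the arc and its reverse. Store $y$, $d$, parent pointers, and all other values of $f$ explicitly. To remove the saturated arcs of a tree path, find an arc of least value. If that value is zero, unlink the arc and repeat on both pieces. A move then takes $O(1)$ tree operations, plus $O(1)$ per unlinking, and Step 2 takes $O(n)$ tree operations. By Lemmas 2.2, 2.4 and 2.6, their total cost is within (2.5).

To find an admissible arc out of $v$, advance a pointer through the arcs leaving $v$ until one is found. Reset the pointer only when $v$ is relabeled; by Lemma 2.4 this misses no admissible arc. Each test takes constant time: $v$ is a root, so if $d(v)>d(w)$, neither $(v,w)$ nor $(w,v)$ is a tree arc and the stored flow is accurate. These scans, and the scans for children at relabelings, take $O(nm)$ time plus $O(1)$ per move.

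Keep the active vertices in one list per label, with an index to the highest nonempty list. Within a stage the index rises only at a relabeling, and then by at most one. Maintaining it therefore takes $O(n^2+ln)$ time. Finally, building the lists and producing the output take $O(m)$ time per stage. □

### 2.5. Additional observations

Nonincreasing parameter values can be handled in the same time, as in [7]. Reverse all arcs, exchange $s$ and $t$, and use $-\lambda$ as the parameter. The new network is monotone. Reversing one of its maximum flows gives a maximum flow of $G$, from which $X(\lambda)$ is found in $O(m)$ time. We call this the *falling* form of the algorithm, and the original the *rising* form.

Between stages the forest has no arcs, and the state of either form can be saved or restored in $O(m)$ time.

## 3. The breakpoints of the min-cut capacity function

We now assume that the capacities satisfy (i)–(iii) and are affine in $\lambda$ on the whole real line. Capacities out of $s$ and into $t$ may be negative. The minimum cut capacity $\kappa(\lambda)$ differs from $\min_Xg_\lambda(X)$ by an affine function. A *breakpoint* is a value of $\lambda$ at which its slope changes.

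Write $p_\lambda(v)=p_0(v)+\lambda\sigma(v)$, where $\sigma(v)\ge0$. To compute $X(\lambda)$ we use source capacities $\max\{p_\lambda,0\}$ and sink capacities $\max\{-p_\lambda,0\}$. These are nonnegative and monotone and give the same $g_\lambda$, so Section 2 applies.

We choose parameter values by intersecting lines, following Eisner and Severance [5]. We also run a rising and a falling computation side by side and let the size of the cut decide which to keep, following [7]. The difference from [7] is that both computations stay on one fixed network, and every recursive call starts afresh on at most half of its inner vertices.

### 3.1. Brackets

A *bracket* is an interval $[\alpha,\beta]$ for which the sets $A=X(\alpha)$ and $B=X(\beta)$ are known and distinct. Its *vertices* are those of $W=B-A$.

**Lemma 3.1.** For a bracket $[\alpha,\beta]$, the lines $g_\lambda(A)$ and $g_\lambda(B)$ meet at exactly one value $\mu$, and $\alpha<\mu\le\beta$. One of the following holds:

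(a) $X(\mu)=B$, the set $A$ is a minimizer throughout $[\alpha,\mu]$, and $B$ is a minimizer throughout $[\mu,\beta]$.

(b) $A\subsetneq X(\mu)\subsetneq B$.

*Proof.* Since $A$ is the largest minimizer at $\alpha$, we have $g_\alpha(A)<g_\alpha(B)$. Also $g_\beta(A)\ge g_\beta(B)$. This gives $\mu$, and Lemma 2.1 gives $A\subseteq X(\mu)\subseteq B$.

If (b) fails, one of $A$ and $B$ is a minimizer at $\mu$. Then both are, and $X(\mu)=B$. Since every $g_\lambda(X)$ is affine in $\lambda$, a set that is a minimizer at two values is a minimizer between them. This gives (a). □

A bracket can be studied on its own vertices. For $Y\subseteq W$,

$$g_\lambda(A\cup Y)-g_\lambda(A)=c(Y,W-Y)-\sum_{v\in Y}\big(p_\lambda(v)+c(A,v)-c(v,U-B)\big). \tag{3.1}$$

The right side has the form (2.1) for a network with inner vertex set $W$, which we call the *network of the bracket*. By Lemma 2.1, its largest minimizer is $X(\lambda)-A$ for every $\lambda\in[\alpha,\beta]$.

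It remains to find a first bracket. If $\sigma=0$, then $X(\lambda)$ is constant and one maximum flow settles the problem. Otherwise let
$$C=\sum_{v\in U}|p_0(v)|+\sum_{v,w\in U}c(v,w),\qquad \Lambda=\frac{C+1}{\min\{\sigma(v):\sigma(v)>0\}}.$$
Adding $v$ to a set changes $g_\lambda$ by $-\lambda\sigma(v)$ plus a term of absolute value at most $C$. So a minimizer contains none of the vertices with $\sigma(v)>0$ when $\lambda\le-\Lambda$, and all of them when $\lambda\ge\Lambda$. In either range the competing sets have parallel lines, and $X(\lambda)$ is constant. Two maximum flow computations make $[-\Lambda,\Lambda]$ a bracket.

### 3.2. Finding all breakpoints

The *breakpoint algorithm* assigns to each $v\in U$ the value $\tau(v)$ at which it joins the source side. It sets $\tau=-\infty$ on $X(-\Lambda)$ and $\tau=+\infty$ on $U-X(\Lambda)$, and then calls *resolve*$(-\Lambda,\Lambda)$.

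**Procedure** *resolve*$(\alpha,\beta)$.

*Step R1.* Let $H$ be the network of the bracket $[\alpha,\beta]$, and let $N$ be its number of inner vertices. Both stay fixed during this call, and the sets $X(\cdot)$ below refer to $H$. Initialize a rising and a falling copy of the quota algorithm on $H$.

*Step R2.* Compute $\mu$ for the current bracket. Give $\mu$ to both copies and alternate their elementary operations until one of them returns $X(\mu)$. *Keep* the rising copy if $|X(\mu)|\le N/2$, and the falling copy otherwise. Let the kept copy finish its stage. Restore the other copy to its state before it received $\mu$.

*Step R3.* If $X(\mu)=X(\beta)$, set $\tau(v)=\mu$ for all $v\in X(\beta)-X(\alpha)$ and return.

*Step R4.* If the rising copy was kept, call *resolve*$(\alpha,\mu)$ and replace $\alpha$ by $\mu$. Otherwise call *resolve*$(\mu,\beta)$ and replace $\beta$ by $\mu$. Go to Step R2.

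### 3.3. Analysis of the breakpoint algorithm

**Theorem 3.2.** For affine capacities satisfying (i)–(iii), the breakpoint algorithm runs in $O(nm\log(n^2/m))$ time. For every $\lambda$, the set $\{s\}\cup\{v\in U:\tau(v)\le\lambda\}$ is the source side of a minimum cut. The finite values of $\tau$ are exactly the breakpoints of $\kappa$.

*Proof.* Use $k=\max\{2,\lceil n^2/m\rceil\}$ in every call, where $n$ and $m$ refer to the original network. Consider one call, and let $M$ be the number of arcs of $H$, counting a source arc and a sink arc at every inner vertex.

By Lemma 3.1, the bracket loses a vertex each time Step R4 is executed, so Step R2 is executed at most $N$ times. The values previously kept by the rising copy are at most $\alpha$, and those kept by the falling copy are at least $\beta$. Thus $\mu$ is a legal next value for both. The kept stages of each copy form a single run on at most $N$ values, to which (2.5) applies.

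In Step R2 the discarded work is at most the kept work plus $O(1)$. Saving and restoring states, computing $\mu$, and building the network for a recursive call take $O(M)$ time per iteration. Apart from recursion, the call therefore takes $O((NM+N^3/k)\log k)$ time.

The brackets of its recursive calls have disjoint vertex sets. By the rule in Step R2, each has at most $N/2$ vertices. Hence the calls at depth $j$ satisfy $N\le n/2^j$, $\sum N\le n$, and $\sum M\le m+2n$. Together they take $O(2^{-j}(nm+n^3/k)\log k)$ time. Summing over $j$ gives the time bound.

The brackets at which calls return cover $[-\Lambda,\Lambda]$ with disjoint interiors, and each satisfies case (a) of Lemma 3.1. It follows that $\{v:\tau(v)\le\lambda\}$ minimizes $g_\lambda$ for every $\lambda$. This set changes only at the finite values of $\tau$. At each such value it changes between two sets whose lines are not parallel, so these values are exactly the breakpoints. □

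## 4. Remarks

Theorem 2.7 has the hypotheses, output and time bound of the theorem in [7]. It allows real capacities, arbitrary monotone capacity functions and on-line input, and it returns a maximum flow as well as a minimum cut for each value. The algorithm that attains the bound is a variant of theirs.

A complete proof along the lines of [7] and [8] has three components that are absent here.

1. It repairs the preflow at each new parameter value, checks that the labeling survives, and recomputes exact labels after each stage. Here (2.3) simply becomes easier to satisfy.
2. It bounds the number of passes over a queue by a potential argument on labels, which must be redone for the parametric case. Here there is no queue, and phases are counted by the relabelings that end them.
3. It bounds the additions to the queue by a case analysis that charges them to relabelings, links, unlinkings, saturations, and large trees within passes. Here the nonsaturating pushes are counted in Lemmas 2.5 and 2.6.

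For breakpoints, the analysis in [7] follows a preflow computation through a sequence of contracted networks and then solves a recurrence in two variables. In Section 3 no flow or label passes from one network to another, so Theorem 2.7 applies as stated and the costs form a geometric series. Theorem 3.2 also yields the smallest breakpoint, the largest breakpoint, and a maximum of $\kappa$, when these exist.

We have not improved the time bound, and we have not treated the bipartite and parallel refinements mentioned in [7]. It would be interesting to know whether the bound of Theorem 3.2 can be reached with rising computations alone.
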